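# The Approximability of the Line Planning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies cost-minimal line planning with a given pool $L$ of lines, integer frequencies, and free passenger routing. We prove that, for every $\varepsilon>0$, the problem is NP-hard to approximate within $|L|^{1-\varepsilon}$, even for a single origin–destination pair. Rounding up a linear program achieves the factor $|L|+1$, so the exponent is optimal. The proof shows that the minimum label path problem with $N$ labels is NP-hard to approximate within $N^{1-\varepsilon}$. For integer demands and lines with at most $k$ edges, we show that the best possible factor is $\Theta(k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

An instance of the *line planning problem* (LPP) consists of an undirected graph $G=(V,E)$, a pool $L$ of *lines* (simple paths) that cover $E$, costs $C\in\mathbb Q_+^L$, and *origin–destination pairs* (OD pairs) $(s,t)$ with demands $d_{st}\in\mathbb Q_+$, measured in vehicle loads. A *line plan* is a vector $f\in\mathbb Z_+^L$ of frequencies. It gives edge $e$ the capacity $\sum_{\ell\ni e}f_\ell$, and it is *feasible* if these capacities admit a fractional multicommodity flow that meets all demands. The task is to find a feasible plan of minimum cost $\sum_\ell C_\ell f_\ell$. A line with $f_\ell>0$ is called *operated*. Richer models add travel times and frequency bounds, see [2].

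If the total demand is at most one, only connectivity matters. This leads to the *line connectivity problem* (LCP), in which a set $T$ of terminals has to be connected by lines. Borndörfer, Neumann, and Pfetsch [4] introduced LCP as a step towards solving line planning problems, see also [3]. They showed that it contains set covering and that it is polynomially solvable for $|T|=2$. As a node-weighted Steiner tree problem, LCP can be approximated within $O(\log|T|)$ [14]. If one keeps the capacities but fixes the passenger routes, LPP becomes a multicover problem, which also has a logarithmic approximation [8].

We show that capacities and routing together behave very differently. Already for two terminals, LPP is NP-hard to approximate within $|L|^{1-\varepsilon}$ (Theorem 3.1), while simple rounding achieves $|L|+1$ (Proposition 5.1). The hard networks are polynomially larger than their pools, so in terms of the network we obtain only a factor $|V|^c$ for some small $c>0$. The best earlier lower bound that we know for this model is the logarithmic one inherited from set covering. Heinrich, Schiewe, and Seebach [12] prove strong inapproximability for a different model, in which every simple path may be used as a line.

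We also treat two restricted cases. On subgraphs of the square grid with straight lines, $N$ of which have positive cost, no factor $N^{1-\varepsilon}$ is achievable unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$ (Theorem 4.1). For integer demands and lines with at most $k$ edges, solving one LCP per OD pair gives the factor $k$. This is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4.2).

The main step is a hardness theorem for the *minimum label path problem* [11]. The earlier NP-hardness factors known to us for this problem come from monotone formulas and are subpolynomial in the input size [7, 13]. Our reduction does not use the PCP theorem, and several of its ingredients are known. Umans [20] encodes witnesses so that a small set contains few codewords. He obtains polynomial hardness for monotone functions given by general circuits, which can run a decoder. Marx [17] proves a related parameterized result for monotone circuits. Our arithmetization is that of square span programs [5], and Lemma 2.3 is the folded Reed–Solomon argument of [9, 10]. The use of Reed–Solomon tables for the closest vector problem in [18] suggested looking for a direct algebraic reduction. The new step is Proposition 2.5, which shows that a walk in an undirected graph can replace the decoder.

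Section 2 deals with label paths, and Section 3 transfers the result to LPP. The restricted cases follow in Section 4. Section 5 gives the matching algorithms and a consequence for LP relaxations.

## 2 Complexity of the Label Path Problem

In the minimum label path problem we are given an undirected graph $H$, two nodes $s\ne t$, and one of $N$ labels on each edge. We look for an $(s,t)$-path with the fewest distinct labels.

**Theorem 2.1.** *For every $\varepsilon>0$, it is NP-hard to distinguish label path instances with optimum at most $N^{\varepsilon}$ from those with optimum at least $N^{1-\varepsilon}$. This holds for instances of size polynomial in $N$.*

We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [16]. The input consists of elements $1,\dots,\nu$ and triples $T_{\nu+1},\dots,T_n$ of elements. It is *colorable* if some $a\in\{0,1\}^\nu$ is constant on no triple.

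Fix an integer $m\ge\max\{5,4/\varepsilon\}$. By adding isolated elements, we may assume $n\ge m$. Choose a prime $q$ and integers $h,r$ with

$$
n^{m+3}\le q\le 2n^{m+3},\qquad h=n^m,\qquad r=(m+4)(2m+2).
$$

Then $m$ and $r$ are constants, $q\le n^{m+4}$, and

$$
2n\le mhn\le q/n,\qquad q^{2m+2}\le n^r. \tag{1}
$$

Let $\mathbb F$ be the field with $q$ elements and $\zeta$ a generator of its multiplicative group.

For $a\in\mathbb F^\nu$, let $A_a\in\mathbb F[X]$ be the polynomial of degree less than $n$ with

$$
A_a(j)=a_j\quad(1\le j\le\nu),\qquad A_a(j)=\Big(\sum_{i\in T_j}a_i\Big)-1\quad(\nu<j\le n).
$$

A *state* is a pair $(A_a,Z)$, where $a\in\mathbb F^\nu$ and $Z\in\mathbb F[X]$ has degree less than $n$. The *initial state* is $\sigma_0=(A_0,0)$. Put $\Pi=\prod_{j=1}^n(X-j)$. The *defect* of a state $(A,Z)$ is the polynomial

$$
A(A-1)-Z\,\Pi .
$$

Its degree is less than $2n$.

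A *move* changes one coordinate of $a$ or one coefficient of $Z$. Since $a\mapsto A_a$ is affine, a move adds to the state an element of the fixed set

$$
\mathcal D=\{(c(A_{e_j}-A_0),0)\mid c\ne0,\ 1\le j\le\nu\}\cup\{(0,cX^i)\mid c\ne0,\ 0\le i<n\},
$$

where $e_j$ is the $j$-th unit vector. We have $\mathcal D=-\mathcal D$ and $|\mathcal D|\le 2n(q-1)$. Adding an element of $\mathcal D$ to a state always gives a state.

**Lemma 2.2.**

1. *Every state can be reached from $\sigma_0$ by at most $2n$ moves.*
2. *The input is colorable if and only if some state has defect zero.*

*Proof.* For Part 1, set the $\nu+n$ coordinates one after another.

For Part 2, fix $a$. A suitable $Z$ exists if and only if $\Pi$ divides $A_a(A_a-1)$, that is, if and only if $A_a(j)\in\{0,1\}$ for $j=1,\dots,n$. This says that $a\in\{0,1\}^\nu$ and that every triple contains one or two ones. $\square$

The *fingerprint* of a polynomial $g$ at a point $p\in\mathbb F$ is

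$$
\varphi_p(g)=\big(g(p),g(\zeta p),\dots,g(\zeta^{m-1}p)\big)\in\mathbb F^m .
$$

It is linear in $g$. Our labels will be the elements of $\mathbb F^m$, so $N=q^m$. The next lemma follows [9, 10].

**Lemma 2.3.** *Let $B\subseteq\mathbb F^m$ with $|B|<h^m$. There is a set $\mathcal P$ of fewer than $q^m$ polynomials such that every polynomial $g\notin\mathcal P$ of degree less than $n$ satisfies $\varphi_p(g)\in B$ for at most $q/n$ points $p$.*

*Proof.* The polynomials in $m$ variables with degree less than $h$ in each variable form a space of dimension $h^m>|B|$. Hence some nonzero polynomial $Q$ of this kind vanishes on $B$. Put

$$
Q_g(X)=Q\big(g(X),g(\zeta X),\dots,g(\zeta^{m-1}X)\big),\qquad
\mathcal P=\{g\mid \deg g<n,\ Q_g=0\}.
$$

If $\varphi_p(g)\in B$, then $Q_g(p)=0$. For $g\notin\mathcal P$ of degree less than $n$, this happens for at most $\deg Q_g\le mhn\le q/n$ points.

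It remains to bound $|\mathcal P|$. Choose $\xi$ in the algebraic closure of $\mathbb F$ with $\xi^{q-1}=\zeta$. Then $\xi^{q^i}=\zeta^i\xi$, so $\xi$ has $q-1\ge n$ distinct conjugates. The map $g\mapsto g(\xi)$ is therefore injective on $\mathcal P$. Moreover, $g(\zeta^i\xi)=g(\xi)^{q^i}$. Hence, for $g\in\mathcal P$, the element $g(\xi)$ is a root of

$$
Q\big(Y,Y^q,\dots,Y^{q^{m-1}}\big).
$$

Since $h\le q$, different monomials of $Q$ give different powers of $Y$. This polynomial is thus nonzero, and its degree is less than $q^m$. $\square$

We now construct $H$. A *test* is a tuple $\mathbf p=(p_1,\dots,p_r)\in\mathbb F^r$. It defines the linear map

$$
\Phi_{\mathbf p}(A,Z)=\big(\varphi_{p_1}(A),\varphi_{p_1}(Z),\dots,\varphi_{p_r}(A),\varphi_{p_r}(Z)\big).
$$

The *test graph* $H_{\mathbf p}$ is defined as follows.

- Its nodes are all tuples $(\alpha_1,\beta_1,\dots,\alpha_r,\beta_r)$ of $2r$ labels, called the *entries* of the node.
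- Two distinct nodes are adjacent if their difference lies in $\Phi_{\mathbf p}(\mathcal D)$.
- Its *start node* is $\Phi_{\mathbf p}(\sigma_0)$.
- A node is *accepting* if $\alpha_{i,1}(\alpha_{i,1}-1)=\beta_{i,1}\Pi(p_i)$ for all $i$, where $\alpha_{i,1}$ and $\beta_{i,1}$ denote first coordinates.

For a state $\sigma$, the node $\Phi_{\mathbf p}(\sigma)$ is accepting exactly if the defect of $\sigma$ vanishes at $p_1,\dots,p_r$.

Connect disjoint copies of the $q^r$ test graphs in series. That is, take new nodes $s=z_0,z_1,\dots,z_{q^r}=t$, which have no entries. Join $z_{j-1}$ to the start node of the $j$-th test graph, and join all accepting nodes of that graph to $z_j$. Then replace every edge by a path whose edges are labeled with the entries of its two end nodes. Finally, add a separate $(s,t)$-path that carries all $N$ labels, so that the instance is always feasible. The result is $H$. It is constructed in time $q^{O(mr)}$, which is polynomial in $n$ and in $N$.

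Given a set $B$ of labels, call a node of a test graph *open* if all its entries lie in $B$. For $B\ne\mathbb F^m$, the graph $H$ has an $(s,t)$-path with labels in $B$ if and only if every test graph has a path of open nodes from its start node to an accepting node.

**Proposition 2.4.** *If the input is colorable, then $H$ has an $(s,t)$-path with at most $q^2$ labels.*

*Proof.* By Lemma 2.2, at most $2n$ moves lead from $\sigma_0$ to a state with defect zero. At most $2n+2$ polynomials occur in this sequence of states. Let $B$ consist of their fingerprints at all points of $\mathbb F$. Then $|B|\le(2n+2)q\le q^2$. For every test $\mathbf p$, the image of the sequence under $\Phi_{\mathbf p}$, with consecutive repetitions removed, is a walk of open nodes from the start node to an accepting node. $\square$

**Proposition 2.5.** *If the input is not colorable, then every $(s,t)$-path in $H$ has at least $h^m$ labels.*

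*Proof.* Suppose that the label set $B$ of some $(s,t)$-path satisfies $|B|<h^m$, and take $\mathcal P$ from Lemma 2.3. Call a state *regular* if both of its polynomials lie in $\mathcal P$. Let $\mathcal K$ consist of $\sigma_0$, all regular states, and all states that are one move away from a regular state. Then

$$
|\mathcal K|\le q^{2m}(|\mathcal D|+2)<q^{2m+2}.
$$

Say that $\sigma\in\mathcal K$ *spoils* the test $\mathbf p$ if either

- $\sigma$ is regular and $\Phi_{\mathbf p}(\sigma)$ is accepting, or
- $\sigma$ is not regular and $\Phi_{\mathbf p}(\sigma)$ is open.

In the first case, every $p_i$ is one of the fewer than $2n$ roots of the defect of $\sigma$, which is nonzero by Lemma 2.2. In the second case, fix a polynomial $g\notin\mathcal P$ of $\sigma$. Every $p_i$ is then one of the at most $q/n$ points with $\varphi_{p_i}(g)\in B$.

Thus each state in $\mathcal K$ spoils at most $(q/n)^r$ tests. By (1), the number of spoiled tests is less than $q^{2m+2}(q/n)^r\le q^r$. Fix a test $\mathbf p$ that is not spoiled.

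The graph $H_{\mathbf p}$ has a path $w_0,\dots,w_j$ of open nodes from the start node to an accepting node. Choose $\delta_i\in\mathcal D$ with $w_i-w_{i-1}=\Phi_{\mathbf p}(\delta_i)$, and put $\sigma_i=\sigma_{i-1}+\delta_i$. Each $\sigma_i$ is a state, and $\Phi_{\mathbf p}(\sigma_i)=w_i$ by linearity.

If $\sigma_i\in\mathcal K$, then $\sigma_i$ is regular, because $w_i$ is open and $\mathbf p$ is not spoiled. For $i<j$, it follows that $\sigma_{i+1}\in\mathcal K$. Since $\sigma_0\in\mathcal K$, all $\sigma_i$ are regular. But $w_j$ is accepting, so $\sigma_j$ spoils $\mathbf p$, a contradiction. $\square$

*Proof of Theorem 2.1.* We have $q^2=N^{2/m}\le N^\varepsilon$. Since $N\le n^{m(m+4)}$, we also have $h^m=n^{m^2}\ge N^{m/(m+4)}\ge N^{1-\varepsilon}$. Now apply Propositions 2.4 and 2.5. $\square$

## 3 Complexity of LPP

**Theorem 3.1.** *For every $\varepsilon>0$, it is NP-hard to distinguish LPP instances with optimum at most $|L|^\varepsilon$ from those with optimum at least $|L|^{1-\varepsilon}$. This holds if every node lies on at most four lines and, in addition, either one of the following restrictions is imposed.*

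1. *There is a single OD pair, and all lines cost 1, except for two lines of cost 0.*
2. *All costs and all demands are equal to 1.*

We would like to turn each label into a line. The difficulty is that a line is connected, whereas the edges of a label are scattered over $H$. We solve this by giving the line much more capacity at these edges than between them.

*Proof.* Take an instance of Theorem 2.1 for $\varepsilon/2$, with $N$ labels. Replace each node $u$ by a path with $\deg(u)$ nodes, and attach the former edges at $u$ to distinct nodes of this path. Label the edges of all these paths alternately with two new labels. Choose the new $s$ and $t$ on the paths of the old ones.

The optimum $\omega$ of the resulting graph $H'=(U,F)$ is at least the old optimum and exceeds it by at most 2. The edges of each label form a matching in $H'$, and all degrees are at most 3.

Let $M=(N+2)|F|$ and $V=U\times\{1,\dots,M\}$. The *zigzag* of an edge $uv\in F$ is the path

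$$
(u,1),(v,1),(v,2),(u,2),(u,3),(v,3),\dots
$$

through all $2M$ nodes of $\{u,v\}\times\{1,\dots,M\}$. For each label $\lambda$, concatenate the zigzags of its edges in any order, joining consecutive zigzags by one edge, called a *jump*. Since the edges of $\lambda$ form a matching, this gives a simple path $\ell_\lambda$. It becomes a line of cost 1.

For Part 2, there is a demand of 1 from $(s,i)$ to $(t,i)$ for each $i$. For Part 1, we add the lines $(s,1),\dots,(s,M)$ and $(t,1),\dots,(t,M)$ of cost 0, and there is a single demand of $M$ from $(s,1)$ to $(t,1)$. In both cases $G$ is the union of the lines, and every node lies on at most four lines. We claim that the optimum equals $\omega$.

Take an optimal label path in $H'$. Operate the lines of its labels at frequency 1, and the free lines, if present, at frequency $M$. For each $i$, one unit can travel along the copy of the path in $U\times\{i\}$. This gives a feasible plan of cost $\omega$.

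Conversely, let $f$ be feasible, and let $B$ be the set of labels whose lines are operated. If the edges with labels in $B$ connect $s$ and $t$ in $H'$, then $f$ costs at least $|B|\ge\omega$.

Otherwise, let $U_0$ be the component of $s$ with respect to these edges, and put $W=U_0\times\{1,\dots,M\}$. A demand of $M$ has to cross the cut $\delta(W)$. No free line and no zigzag of an operated line crosses this cut. Only jumps contribute to its capacity, and each line has fewer than $|F|$ jumps. Hence

$$
M\le |F|\sum_\lambda f_{\ell_\lambda},
$$

and $f$ costs at least $N+2\ge\omega$. This proves the claim.

Finally, $N\le|L|\le N+4$. For large $N$ we therefore have $N^{\varepsilon/2}+2\le|L|^\varepsilon$ and $N^{1-\varepsilon/2}\ge|L|^{1-\varepsilon}$. $\square$

In Part 2, the optimal plan constructed above has frequencies 0 and 1, and the lower bound uses a single cut in one direction. The result therefore persists if frequencies are binary, or if the capacity applies separately to the two directions of an edge.

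For fixed $\varepsilon$, the number of nodes is polynomial in $|L|$. This gives the second statement below.

**Corollary 3.2.** *For every $\varepsilon>0$, LPP with one OD pair is NP-hard to approximate within $|L|^{1-\varepsilon}$. For some constant $c>0$, it is NP-hard to approximate within $|V|^c$.* $\square$

## 4 Straight Lines and Short Lines

The lines of Section 3 are long and winding, and the network need not be planar. We first consider planar networks with straight lines.

**Theorem 4.1.** *Consider LPP with one OD pair on subgraphs of the square grid, where the lines are edge-disjoint horizontal or vertical segments, $N$ lines cost 1, and all others cost 0. For no $\varepsilon>0$ is there a polynomial time $N^{1-\varepsilon}$-approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

*Proof.* Take an instance $H$ of Theorem 2.1, and regard its labels as Boolean variables $1,\dots,N$. Two nodes are at distance at most $2^{i+1}$ if and only if some node is at distance at most $2^i$ from both. Applied to the subgraph of edges with true labels, this recursion yields a formula $\Psi$ of size $n^{O(\log n)}$ that holds exactly if these edges connect $s$ and $t$. After eliminating constants, $\Psi$ has only binary AND and OR gates, and its leaves are variables. Let $z$ be the number of leaves, and put $M=2zN$.

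We lay out $\Psi$ recursively, using grid edges called *wires*. Each layout lies in a rectangle, with an *inlet* on its bottom row and an *outlet* on its top row.

A leaf with variable $\lambda$ uses columns $0,\dots,M$ and rows $0,\dots,3N+2$. Rows $3\lambda-1$ and $3\lambda+1$ consist of wires. The node $(i,3\lambda)$ is wired to the node below it if $i$ is even, and to the node above it if $i$ is odd. This forms two interleaved combs. In column 0, wires join the lower comb to the inlet $(0,0)$ and the upper comb to the outlet $(0,3N+2)$. The $M$ edges of row $3\lambda$ are the *contacts* of the leaf. Each contact joins the two combs.

For a gate, first extend the inlet and outlet of the shorter sublayout by vertical wires, so that both sublayouts occupy the same rows. Place them side by side with one free column between them. Add a new top row and a new bottom row, and extend both inlets and both outlets to these rows.

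- For OR, wire the two inlets together along the bottom row, and the two outlets along the top row.
- For AND, wire the left outlet along the top row to the free column, down that column, and along the bottom row to the right inlet.

In both cases, the left inlet and the right outlet become the new inlet and outlet.

In the final layout, each wire is a line of cost 0. For each $\lambda$, the whole row $3\lambda$ is a line $\ell_\lambda$ of cost 1. The demand is $M$ from the inlet to the outlet.

For a set $B$ of variables, let $G_B$ consist of all wires and the contacts of all leaves with variable in $B$. The gates are parallel and series compositions. Hence $G_B$ connects inlet and outlet if and only if $B$ satisfies $\Psi$.

If $B$ satisfies $\Psi$, operate the lines $\ell_\lambda$, $\lambda\in B$, at frequency 1 and all wires at frequency $M$. A cut between inlet and outlet either contains a wire or separates the two combs of a leaf with variable in $B$. Its capacity is at least $M$ in both cases. So this plan of cost $|B|$ is feasible.

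Conversely, let $f$ be feasible, and suppose that $B=\{\lambda\mid f_{\ell_\lambda}>0\}$ does not satisfy $\Psi$. Let $W$ be the component of the inlet in $G_B$. A node that meets no wire is added to $W$ if the nearest wire node to its left in its row is in $W$. The cut $\delta(W)$ contains no wire and no contact of an operated line. An operated line $\ell_\lambda$ can therefore cross it only when entering the first column of a leaf or the free column of an AND gate. This happens at most $2z$ times. Thus $f$ costs at least $M/(2z)=N$.

It follows that the LPP instance has the same optimum as $H$. Its size is $n^{O(\log n)}$, so Theorem 2.1 gives the claim. $\square$

We now turn to lines of bounded length.

**Theorem 4.2.** *There is a constant $c>0$ with the following property. For every sufficiently large fixed $k$, LPP with unit costs, unit demands, and lines of at most $k$ edges has no polynomial time $ck$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

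We use *label cover*. An instance is a biregular bipartite graph with sides $U_1,U_2$ and a map $\pi_e:[R]\to[R]$ for each edge, where $[R]=\{1,\dots,R\}$. An assignment $a:U_1\cup U_2\to[R]$ satisfies $e=uv$, $u\in U_1$, if $\pi_e(a(u))=a(v)$. By [1, 19], there is a constant $0<\gamma\le1$ such that, for arbitrarily large constants $R$, it is NP-hard to distinguish the following cases:

- some assignment satisfies all edges (the *positive* case);
- no assignment satisfies more than an $R^{-\gamma}$ fraction of the edges (the *negative* case).

We first sparsify such an instance at random, as in [6, 15].

*Proof.* Put $D=\lfloor k/2\rfloor$ and $\rho=\gamma D/200$, with $k$ so large that $\rho\ge1$. Choose $R$ sufficiently large in terms of $k$.

Replace each node of $U_1$ by $j|U_2|$ copies, each node of $U_2$ by $j|U_1|$ copies, and each edge by a complete bipartite graph. This preserves both cases; for the negative one, pick a random copy of each node. By the choice of $j$, we may thus assume that both sides have $n$ nodes and that the graph is $\Delta$-regular, with $n$ and $\Delta$ larger than any prescribed constant.

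Sample each edge independently with probability $D/(2\Delta)$. In the sampled graph, delete every edge that has an end node of degree greater than $D$ or lies on a cycle of length at most $k$. Call the resulting graph $J$.

The expected number of sampled edges is $Dn/2$. An edge lies on at most $\Delta^{i-2}$ cycles of length $i$ before sampling. Together with Chernoff's bound for the degrees, this shows that a sampled edge is deleted with probability at most $2e^{-D/6}+kD^k/\Delta\le1/100$. By the inequalities of Chernoff and Markov, $J$ has at least $Dn/4$ edges with probability at least $0.9$.

A set $S\subseteq(U_1\cup U_2)\times[R]$ *covers* $e=uv$ if it contains $(u,a)$ and $(v,\pi_e(a))$ for some $a$. We claim that in the negative case, with probability at least $0.8$,

$$
\text{every $S$ with $|S|\le\rho n$ leaves at least $Dn/8$ edges of $J$ uncovered.}\tag{2}
$$

Fix $S$, and call a node *heavy* if it occurs in more than $R^{\gamma/4}$ pairs of $S$. There are at most $\rho nR^{-\gamma/4}\le n/16$ heavy nodes, and they meet at most $Dn/16$ edges of $J$.

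Before sampling, $S$ covers at most $R^{-\gamma/2}\Delta n$ edges without a heavy end node. Indeed, choosing for each node one of its values in $S$ at random satisfies each such edge with probability at least $R^{-\gamma/2}$. The probability that at least $Dn/16$ of these edges are sampled is at most

$$
\big(8eR^{-\gamma/2}\big)^{Dn/16}\le R^{-\gamma Dn/64}.
$$

There are at most $(2eR/\rho)^{\rho n}\le R^{\gamma Dn/100}$ sets $S$. A union bound proves (2).

We now define the network. For each edge $e$ of $J$, take nodes $s_e$, $t_e$, and $x_{e,b}$ for $b\in[R]$, with a demand of 1 from $s_e$ to $t_e$. Let $u$ be a non-isolated node of $J$ with incident edges $e_1,e_2,\dots$, and let $a\in[R]$. The line $(u,a)$ has cost 1 and is given by

$$
\begin{array}{ll}
s_{e_1},\,x_{e_1,\pi_{e_1}(a)},\,s_{e_2},\,x_{e_2,\pi_{e_2}(a)},\dots&\text{if }u\in U_1,\\[2pt]
t_{e_1},\,x_{e_1,a},\,t_{e_2},\,x_{e_2,a},\dots&\text{if }u\in U_2 .
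\end{array}
$$

It has fewer than $2D\le k$ edges. All lines through a given edge of the network belong to the same node $u$, which we call the *owner* of that edge.

In the positive case, the lines of a satisfying assignment form a feasible plan of cost at most $2n$. Each demand uses its own path $s_e,x_{e,b},t_e$.

Now assume (2), and suppose that a feasible plan costs at most $\rho n$. Let $S$ be its set of operated lines, and let $e=uv$ be an uncovered edge of $J$. Along a passenger path from $s_e$ to $t_e$, the owner starts as $u$ and ends as $v$. It can change only at a node $x_{e',b}$, from one end node of $e'$ to the other, and then $e'$ is covered. The owners thus form a $(u,v)$-walk in $J-e$. Since $J$ has no cycle of length at most $k$, the passenger path has at least $k$ edges.

By (2), the flow summed over all edges is at least $kDn/8$. The total capacity is at most $k\rho n<kDn/8$, a contradiction. The optima in the two cases therefore differ by a factor of more than $\rho/2=\Omega(k)$. $\square$

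## 5 An Integer Program and Its Relaxations

Let $\mathcal R_{st}$ be the set of $(s,t)$-paths in $G$, and let $y_P$ be the passenger flow on a path $P$. Then LPP reads

$$
\begin{array}{lrll}
(\mathrm{LPP}) & \min\ \sum_{\ell\in L}C_\ell f_\ell & & \\
& \text{s.t.}\quad \sum_{P\in\mathcal R_{st}}y_P & =d_{st} & \text{for all OD pairs }(s,t)\\
& \sum_{P\ni e}y_P & \le\sum_{\ell\ni e}f_\ell & \text{for all } e\in E\\
& y\ge0,\quad f & \in\mathbb Z_+^L. &
\end{array}
$$

Its LP relaxation can be solved in polynomial time using arc flow variables. Two elementary algorithms match the lower bounds of Sections 3 and 4.

**Proposition 5.1.**

1. *If $N$ lines have positive cost, LPP can be approximated in polynomial time within $N+1\le|L|+1$.*
2. *If all lines have at most $k$ edges and all demands are integers, LPP can be approximated in polynomial time within $k$.*

*Proof.* Let $f^*$ be an optimal plan and $\mathrm{OPT}$ its cost. We may assume that some demand is positive.

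1. For each $\theta\in\{C_\ell\mid\ell\in L\}$, solve the LP relaxation using only lines of cost at most $\theta$. If it is feasible, round all frequencies up. Return the cheapest plan found. When $\theta$ is the largest cost of a line operated by $f^*$, both $\theta$ and the LP value are at most $\mathrm{OPT}$. Rounding adds at most $N\theta$.

2. For each OD pair, solve LCP with $T=\{s,t\}$, which takes polynomial time [4, Proposition 2.1]. Let $\mu_{st}$ be the optimal value. Operate the chosen lines at frequency $d_{st}$, and add up these plans. The result is feasible and costs $\sum d_{st}\mu_{st}$.

   Let $w_e$ be the least cost of a line containing $e$. Every $(s,t)$-path has $w$-length at least $\mu_{st}$. Since $f^*$ carries all demands,

$$
\sum_{(s,t)}d_{st}\mu_{st}\le\sum_{e\in E}w_e\sum_{\ell\ni e}f^*_\ell\le k\sum_{\ell\in L}C_\ell f^*_\ell=k\cdot\mathrm{OPT}.\qquad\square
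$$

Theorem 3.1 also limits what cutting planes can achieve in the worst case.

**Corollary 5.2.** *Assume $\mathrm P\ne\mathrm{NP}$, let $0<\varepsilon<1/2$, and consider any lower bound on the optimum of LPP that is computable in polynomial time. There are infinitely many instances with one OD pair for which this bound is at most $|L|^\varepsilon$, while the optimum is at least $|L|^{1-\varepsilon}$.*

*Proof.* Otherwise, comparing the bound with $|L|^\varepsilon$ would distinguish the two cases of Theorem 3.1 on all but finitely many instances. $\square$

This applies in particular to the LP relaxation of (LPP) strengthened by the line cut constraints of [4], or by any other class of valid inequalities of polynomial encoding length that can be separated in polynomial time.
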